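\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\usepackage[a4paper,total={16cm,22cm}]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\LM}{\mathrm{LM}}
\DeclareMathOperator{\tr}{tr}

\title{Optimality of conditional likelihood-ratio tests in\\ overidentified instrumental variables regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We construct a uniformly most powerful test for overidentified instrumental variables regression with arbitrarily weak instruments.
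It is optimal among invariant tests that stay unbiased after an overidentification pretest and, if there are several endogenous variables, given the direction of the estimate.
The test uses the likelihood-ratio statistic, whose null density becomes elementary once the overidentification statistic and this direction are added to the conditioning variables.
For one endogenous variable, we also prove the numerically observed near-optimality of Moreira's test.
With $k$ instruments and concentration parameter $\Lambda$, both tests are within $C(k-1)/\Lambda^2$ of the two-sided invariant power envelope at every alternative.
At level $0.05$ the exact asymptotic constant is about $0.253$, and no two-sided invariant similar test can halve it.
\end{abstract}

\section{Introduction}
When instruments are weak, tests based on the normal approximation of an instrumental variables estimator are unreliable \citep{staiger1997}.
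The tests of \citet{anderson1949} and \citet{kleibergen2002} and the conditional likelihood-ratio (CLR) test of \citet{moreira2003} keep their level at every instrument strength.
Which robust test is best?
With one instrument and one endogenous variable, the Anderson-Rubin test is uniformly most powerful unbiased \citep{moreira2009}.

With more instruments, the answer has been largely numerical.
\citet{ams2006} derive the two-sided power envelope of invariant similar tests for one endogenous variable.
No single test attains it, but in their computations the CLR test comes very close.
\citet{amy2019} find designs with larger gaps, and \citet{vandesijpe2023} and \citet{ketz2025} revisit the comparison.
The gap is known to vanish under strong instruments \citep{ams2006} and under many instruments that are not too weak \citep{andrews2007}.
These results give no rate.

For several endogenous variables, \citet{hillier2009} and \citet{londschien2025} obtain the null distribution of the likelihood-ratio statistic given all eigenvalues of the concentration matrix.
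\citet{londschien2025} expresses it through the smallest root of a random polynomial, which is found numerically.
This root is the overidentification statistic $J$ of limited information maximum likelihood (LIML).
Our starting point is that the polynomial is linear in one of its chi-squared inputs.
We solve for that input and condition on the root.

The result is an elementary conditional density (Theorem~\ref{thm:density}).
The test based on it is uniformly most powerful among invariant tests that stay unbiased when results are reported only after passing the overidentification test (Theorem~\ref{thm:ump}).
With several endogenous variables, we also require unbiasedness given the direction of the estimate.
We know of no published uniform optimality result for an overidentified model that holds at every instrument strength.

For one endogenous variable, we then drop the pretest requirement.
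We bound the distance of the new test and of the CLR test from the envelope of \citet{ams2006}, uniformly over alternatives and the number of instruments, and find its exact leading term (Theorem~\ref{thm:gap}).
A lower bound of the same order holds for every test in their class.

Conditioning on a goodness-of-fit statistic is an old idea in curved exponential families \citep{barndorff1980}, and conditioning on a direction is due to \citet{fraser1985}.
\citet{forchini2003} argue for conditioning on a statistic for identification, rather than overidentification.
Our class of tests adapts the selective unbiasedness of \citet{fithian2014}.
\citet{chernozhukov2009} use convexity to study admissibility in this model.

\section{Main results}
We use the setting of \citet{londschien2025}, with more instruments than endogenous variables.

\begin{model}\label{model}
For $i=1,\ldots,n$, let $y_i=X_i^T\beta_0+\varepsilon_i\in\BR$ and $X_i=\Pi^TZ_i+V_i\in\BR^m$, where $Z_i\in\BR^k$ and $k>m$.
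The first stage is $\Pi=\Pi_0/\sqrt n$ for a fixed $\Pi_0$ of rank $m$.
\end{model}

\begin{assumption}\label{ass}
For positive definite matrices $\Omega$ and $Q$, as $n\to\infty$,
\[
\tfrac1n(\varepsilon\ V)^T(\varepsilon\ V)\overset{\BP}{\to}\Omega,\qquad
\mathrm{vec}\big((Z^TZ)^{-1/2}Z^T(\varepsilon\ V)\big)\overset{d}{\to}\mathcal N(0,\Omega\otimes\Id_k),\qquad
\tfrac1nZ^TZ\overset{\BP}{\to}Q.
\]
\end{assumption}

We test $H_0:\beta_0=\beta$ at level $\alpha\in(0,1)$.
Let $M_Z:=\Id_n-Z(Z^TZ)^{-1}Z^T$ and
\begin{gather*}
\hat\sigma^2:=\frac{\|M_Z(y-X\beta)\|^2}{n-k},\qquad
\hat\rho:=\frac{X^TM_Z(y-X\beta)}{\|M_Z(y-X\beta)\|^2},\qquad
\tilde X:=X-(y-X\beta)\hat\rho^T,\\
\hat\Sigma:=\frac{\tilde X^TM_Z\tilde X}{n-k},\qquad
S:=(Z^TZ)^{-1/2}Z^T(y-X\beta)/\hat\sigma,\qquad
T:=(Z^TZ)^{-1/2}Z^T\tilde X\hat\Sigma^{-1/2}.
\end{gather*}
The limits $\sigma,\rho,\Sigma$ of $\hat\sigma,\hat\rho,\hat\Sigma$ depend only on $\beta$ and the covariance of the reduced-form errors, which we hold fixed as $\beta_0$ and $\Pi_0$ vary.
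By Slutsky's lemma, $Y:=(S\ T)$ converges in distribution to a matrix with independent Gaussian entries of variance one and mean
\begin{equation}\label{eq:mean}
M=(M_S\ M_T)=\Big(\Gamma d/\sigma\quad \Gamma(\Id_m-d\rho^T)\Sigma^{-1/2}\Big),\qquad \Gamma:=Q^{1/2}\Pi_0,\quad d:=\beta_0-\beta.
\end{equation}
We state our theorems in this \emph{limit experiment}.
It is exact in finite samples if the errors are Gaussian with known reduced-form covariance.
Corollary~\ref{cor:asymptotic} returns to Model~\ref{model}.

Let $W:=T^TT$ be the sample concentration matrix, with eigenvalues $\lambda_1\le\ldots\le\lambda_m$, and let
\[
J:=\lambda_{\min}(Y^TY),\qquad \LR:=S^TS-J,\qquad z:=(W-J\,\Id_m)^{-1/2}T^TS.
\]
The statistic $J$ does not depend on $\beta$.
The vector $\hat\gamma:=(W-J\,\Id_m)^{-1}T^TS$ minimizes $\|S-T\gamma\|^2/(1+\|\gamma\|^2)$ and is thus a multiple of $\hat\Sigma^{1/2}(\hat\beta_{\mathrm{LIML}}-\beta)$.
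We call the line $D:=\BR\hat\gamma$ the \emph{direction of the estimate}.
For $m=1$ it is constant.
Write $\nu:=(k-m-2)/2$, $f_{k-m}$ for the $\chi^2(k-m)$ density, and $\varphi$ for the standard Gaussian density in any dimension.

\begin{theorem}\label{thm:density}
Under $H_0$, almost surely $0<J<\lambda_1$ and $\LR=\|z\|^2$.
Given $T$, the density of $(J,z)$ on $(0,\lambda_1)\times\BR^m$ is
\begin{equation}\label{eq:joint}
f_{k-m}(J)\,\det(\Id_m-JW^{-1})^{1/2}\,\big(1+z^TW^{-1}z\big)^{\nu}\,\big(1+z^T(W-J\,\Id_m)^{-1}z\big)\,\varphi(z).
\end{equation}
Given $(W,J,D)$, the vector $z$ is symmetric about zero and $\LR$ has density proportional to
\begin{equation}\label{eq:conditional}
x^{m/2-1}(1+ax)^{\nu}(1+bx)\,e^{-x/2},\qquad x>0,
\end{equation}
where $a:=z^TW^{-1}z/\|z\|^2$ and $b:=z^T(W-J\,\Id_m)^{-1}z/\|z\|^2$ are functions of $(W,J,D)$.
\end{theorem}

All proofs are in Appendix~\ref{app}.
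In the coordinates of the eigenvalues of $Y^TY$, the density \eqref{eq:joint} becomes a known one for rank-one updates \citep{forrester2005}.
The coordinates $(J,z)$ are what makes it useful for testing.
For instance, integrating out $J$ removes the polynomial root from the distribution of \citet{londschien2025}.

\begin{corollary}\label{cor:closed}
Let $q_1,\ldots,q_m\sim\chi^2(1)$ be independent.
Let $A_0:=\int_0^{\lambda_1}f_{k-m}(x)\prod_j(1-x/\lambda_j)^{1/2}\,dx$, and let $A_i$ be the same integral with the integrand divided by $\lambda_i-x$.
Under $H_0$,
\[
\BP[\LR>c\mid\lambda_1,\ldots,\lambda_m]
=\BE_q\Big[\Big(1+\sum_{i=1}^m\frac{q_i}{\lambda_i}\Big)^{\nu}\Big(A_0+\sum_{i=1}^mA_iq_i\Big)1\Big\{\sum_{i=1}^mq_i>c\Big\}\Big].
\]
If $k-m$ is even, this distribution is a mixture of $\chi^2(m),\chi^2(m+2),\ldots,\chi^2(k)$.
\end{corollary}

Let $p_C$ and $p_J$ be the upper tail probabilities at the observed $\LR$ under Corollary~\ref{cor:closed} and under \eqref{eq:conditional}.
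The CLR test is $\psi_C:=1\{p_C<\alpha\}$.
We call $\psi_J:=1\{p_J<\alpha\}$ the \emph{JCLR test}.
Under strong instruments $a,b\to0$, and its critical value tends to that of the $\chi^2(m)$ distribution.

A test $\psi(Y)\in[0,1]$ is \emph{invariant} if $\psi(OY)=\psi(Y)$ for all orthogonal $O\in\BR^{k\times k}$, so that it ignores the choice of basis for the instruments.
Overidentified specifications are commonly discarded if $J$ exceeds some cutoff.
We ask that a test be unbiased among the specifications that remain, whatever the cutoff.

\begin{definition}\label{def}
A test $\psi$ is \emph{pretest-unbiased} if, for every event $A=\{J\le c,\ D\in B\}$ with $c\in(0,\infty]$ and $B$ a Borel set of lines,
\[
\BE[(\psi-\alpha)1_A]\le0\ \text{ whenever }\beta_0=\beta,\qquad
\BE[(\psi-\alpha)1_A]\ge0\ \text{ whenever }\beta_0\ne\beta.
\]
\end{definition}

For $m=1$, only the pretest $J\le c$ enters.
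For $m>1$, the set $B$ prevents a test from favouring some directions.
Without a restriction of this kind, there is no uniformly best test even for the mean of a Gaussian vector.

\begin{theorem}\label{thm:ump}
Let $k>m\ge1$.
The JCLR test is invariant and pretest-unbiased.
If $\psi$ is any invariant pretest-unbiased test, then, for all $\beta_0\ne\beta$, all $\Pi_0$, and every event $A$ determined by $(J,D)$,
\[
\BE[\psi\,1_A]\le\BE[\psi_J\,1_A].
\]
In particular, $\BE[\psi]\le\BE[\psi_J]$, and equality at a single alternative implies $\psi=\psi_J$ almost everywhere.
If $\psi$ is not invariant, the inequalities hold on average over the rotations $O\Gamma$ of the first stage.
\end{theorem}

Given $(W,J,D)$, the Anderson-Rubin statistic $\LR+J$ and the Lagrange multiplier statistic $\LM:=S^TTW^{-1}T^TS=(1-aJ)\LR$ are increasing in $\LR$.
Thus the three standard robust statistics all lead to the same test.
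By the identity of \citet{pratt1961}, inverting it gives the confidence set of least expected size, under any finite measure on $\BR^m$, among those obtained from invariant pretest-unbiased tests.
Note that the instruments are valid throughout.
Conditioning on $J$ does not protect against invalid instruments that the pretest misses \citep[see][]{guggenberger2012}.

\begin{corollary}\label{cor:asymptotic}
Assume Model~\ref{model} and Assumption~\ref{ass}.
\begin{itemize}
\item[(a)] Under $H_0$, the $p$-value $p_J$ is asymptotically uniform and independent of $(J,D)$.
\item[(b)] Let $Z$ be nonrandom and the errors i.i.d.\ centered Gaussian.
Suppose that tests $\psi_n$ satisfy the two inequalities of Definition~\ref{def} with $\limsup$ and $\liminf$, respectively, for all $c$ and all $B$ with boundary of measure zero.
Then at every alternative, the $\limsup$ of their power, averaged over rotations of $\Gamma$, is at most the limiting power of the JCLR test.
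\end{itemize}
\end{corollary}

We now ask what can be gained by giving up Definition~\ref{def}.
Let $m=1$.
Then $M=\sqrt\Lambda\,e\,(\sin\theta,\ \cos\theta)$ for a unit vector $e\in\BR^k$, and $H_0$ states that $\sin\theta=0$.
The concentration parameter $\Lambda=\Pi_0^TQ\Pi_0/(\Omega_{22}-\Omega_{12}^2/\Omega_{11})$ does not depend on $\beta$.

A test is \emph{similar} if its null rejection probability is always $\alpha$, and \emph{two-sided} if it is unchanged by $S\mapsto-S$.
Let $\mathcal T$ be the class of two-sided invariant similar tests.
It contains $\psi_C$ and $\psi_J$, and its pointwise maximal power is the envelope of \citet{ams2006}.
Power in this class depends only on $k$, $\Lambda$, and $\theta$, and we may take $\theta\in[0,\pi/2]$.
Define the largest gap to the envelope,
\[
\Delta(\psi):=\sup_{\theta}\Delta_\theta(\psi),\qquad
\Delta_\theta(\psi):=\sup_{\psi'\in\mathcal T}\BE_\theta[\psi']-\BE_\theta[\psi].
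\]
Let $u_\alpha$ be the $1-\alpha/2$ quantile of $\mathcal N(0,1)$ and, for $\delta>0$,
\[
v(\delta):=\delta\coth(\delta u_\alpha),\qquad
w(\delta):=\frac\delta4\big(\varphi(\delta-u_\alpha)-\varphi(\delta+u_\alpha)\big).
\]

\begin{theorem}\label{thm:gap}
Let $m=1$, $\eta:=\sqrt{k-1}/\Lambda$, and $\psi\in\{\psi_C,\psi_J\}$.
\begin{itemize}
\item[(a)] There is a constant $C$, depending only on $\alpha$, such that $\Delta(\psi)\le C\eta^2$ for all $k\ge2$ and $\Lambda>0$.
\item[(b)] Along any sequence of $(k,\Lambda)$ with $\eta\to0$,
\[
\Delta(\psi)/\eta^2\to\max_{\delta>0}\ w(\delta)\big(v(\delta)-u_\alpha\big)^2.
\]
\item[(c)] Along any such sequence and for all $\delta_1,\delta_2>0$,
\[
\liminf\ \inf_{\psi'\in\mathcal T}\Delta(\psi')/\eta^2\ \ge\ \bigg(\frac{v(\delta_2)-v(\delta_1)}{w(\delta_1)^{-1/2}+w(\delta_2)^{-1/2}}\bigg)^2.
\]
\end{itemize}
\end{theorem}

The function $v$ is strictly increasing, so the bound in (c) is positive for $\delta_1\ne\delta_2$.
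Hence $(k-1)/\Lambda^2$ is the order of the smallest achievable gap, even for tests tuned to a known $\Lambda$, and both likelihood-ratio tests attain this order.

\section{Computation}
Rescaling \eqref{eq:conditional} by the observed statistic gives
\begin{equation}\label{eq:pvalue}
p_J=\frac{\int_1^\infty K(x)\,dx}{\int_0^\infty K(x)\,dx},\qquad
K(x):=x^{m/2-1}\Big(1+\frac{\LR-\LM}{J}\,x\Big)^{\nu}\big(1+\|\hat\gamma\|^2x\big)\,e^{-x\LR/2}.
\end{equation}
Here $1/(1+\|\hat\gamma\|^2)$ is the squared cosine of the angle between the residuals $M_Z(y-X\beta)$ and $M_Z(y-X\hat\beta_{\mathrm{LIML}})$.
For every $m$, the $p$-value thus needs four standard statistics and one-dimensional integration.
If $k-m$ is even, expanding the polynomial in \eqref{eq:conditional} gives a finite sum of chi-squared tail probabilities.

For $m=1$, let $G_0$ and $G_1$ be the tail functions of the densities proportional to $x^{-1/2}(\lambda_1+x)^\nu e^{-x/2}$ and $x^{1/2}(\lambda_1+x)^\nu e^{-x/2}$, and let $\bar x$ be the mean of the first.
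Then \eqref{eq:conditional} gives
\begin{equation}\label{eq:mixture}
p_J=(1-\omega)\,G_0(\LR)+\omega\,G_1(\LR),\qquad \omega:=\frac{\bar x}{\lambda_1-J+\bar x}.
\end{equation}
The CLR $p$-value is the same expression with $\omega$ replaced by its null mean $\bar\omega$ given $\lambda_1$.
So Moreira's test is the optimal test of Theorem~\ref{thm:ump} with $J$ replaced by a typical value in the critical value function.

Some care is needed when inverting the test, as $p_J$ need not be monotone in $\LR$ when $\beta$ varies.
For example, if $m=1$, $k=5$, $J\approx0$, and $\lambda_1+\LR=11.07$, then $p_J\approx0.050$ at $\lambda_1\approx0$ and $p_J\approx0.040$ at $\lambda_1=2$.

\section{Numerical analysis}
The numbers below are evaluations of our formulas at $\alpha=0.05$.
They involve no simulation.

\subsection*{The critical value function}
For $m=1$ and $k=3$, the functions $G_0$ and $G_1$ are the $\chi^2(1)$ and $\chi^2(3)$ tails and $\bar x=1$.
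Table~\ref{tab} shows critical values for $J$ near the $5\%$ quantile, the mean, and the $95\%$ quantile of $\chi^2(2)$.
The JCLR critical value is below that of the CLR test when the model fits well and above it when $J$ is close to $\lambda_1$.
The difference fades quickly as $\lambda_1$ grows.

\begin{table}[ht]
\centering
\begin{tabular}{rccccccc}
\toprule
&\multicolumn{3}{c}{JCLR critical value}&CLR&\multicolumn{3}{c}{CLR size given $(\lambda_1,J)$}\\
$\lambda_1$&$J=0.1$&$J=2$&$J=6$&critical value&$J=0.1$&$J=2$&$J=6$\\
\midrule
8&4.65&4.84&5.85&4.89&0.044&0.049&0.078\\
18&4.24&4.28&4.41&4.28&0.049&0.050&0.053\\
32&4.07&4.09&4.12&4.09&0.050&0.050&0.051\\
\bottomrule
\end{tabular}
\caption{\label{tab}Critical values and conditional sizes for $m=1$ and $k=3$.}
\end{table}

\subsection*{Size}
The JCLR test has size exactly $\alpha$ given $(\lambda_1,J)$.
The last three columns of Table~\ref{tab} show that the CLR test has this size only on average over $J$.

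\subsection*{Power}
In Theorem~\ref{thm:gap}(b), $\delta$ is the distance from the null in standard errors.
The function $w(\delta)(v(\delta)-u_\alpha)^2$ vanishes at $\delta\approx1.96$, where power is about one half, and takes its maximum of about $0.253$ at $\delta\approx3.52$.
The bound in (c) is about $0.130$ for $\delta_1=1.3$ and $\delta_2=3.75$.
Asymptotically, the largest gap of either test is therefore less than twice the smallest achievable one.
These constants are limits as $\eta\to0$.
They do not describe designs with small or moderate $\Lambda/\sqrt k$, where the gap can be larger.

\appendix
\section{Proofs}\label{app}
We write $\BE_0$ and $\BP_0$ for the distribution with $M=0$.
Given $T$, it agrees with every null distribution.
Let $dO$ be the uniform distribution on the orthogonal $k\times k$ matrices.
The integral $\int\exp(\tr(M^TOY))\,dO$ depends on $Y$ only through $Y^TY$, and we denote it by $h(Y^TY)$.
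For every bounded invariant $F$,
\begin{equation}\label{eq:tilt}
\BE_M[F]=e^{-\tr(M^TM)/2}\,\BE_0[F\,h(Y^TY)].
\end{equation}

\begin{lemma}\label{lem:convex}
For every $l$, the map $N\mapsto h(N^TN)$ is convex on $\BR^{l\times(m+1)}$.
\end{lemma}
\begin{proof}
For $l=k$, the map is an average of exponentials of linear functions.
For $l<k$, add rows of zeros.

Next, $h$ is increasing in the positive semidefinite order.
Indeed, if $Y_1^TY_1\preceq Y_2^TY_2$ for $Y_1,Y_2\in\BR^{k\times(m+1)}$, then $Y_1=LY_2$ for a matrix $L$ of operator norm at most one.
By its singular value decomposition, $L$ is a convex combination of orthogonal matrices.
The case $l=k$ thus gives $h(Y_1^TY_1)\le h(Y_2^TY_2)$.

Let $l>k$ and let $R\in\BR^{k\times l}$ have orthonormal rows.
Then $h((RN)^TRN)\le h(N^TN)$.
Equality holds if the row space of $R$ contains the columns of $N$, which is possible as $k\ge m+1$.
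So $h(N^TN)=\max_Rh((RN)^TRN)$ is a maximum of convex functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Condition on $T$ and use an eigenbasis of $W$.
Then $u:=W^{-1/2}T^TS\sim\mathcal N(0,\Id_m)$ and $q_0:=S^TS-\|u\|^2\sim\chi^2(k-m)$ are independent.
For $x<\lambda_1$, the Schur complement of the positive definite block $W-x\,\Id_m$ in $Y^TY-x\,\Id_{m+1}$ is
\[
S^TS-x-\sum_i\frac{\lambda_iu_i^2}{\lambda_i-x}=q_0-\Big(x+x\sum_i\frac{u_i^2}{\lambda_i-x}\Big).
\]
If $u_1\neq0$, the bracket increases from $0$ to $\infty$ on $(0,\lambda_1)$.
So almost surely the Schur complement has exactly one zero there, and this zero is $J$.
As $u_i=(1-J/\lambda_i)^{1/2}z_i$, the two sides of the display give
\[
\LR=\|z\|^2,\qquad q_0=J(1+z^TW^{-1}z),\qquad q_0+\|u\|^2=J+\|z\|^2.
\]
Hence $f_{k-m}(q_0)\varphi(u)=f_{k-m}(J)(1+z^TW^{-1}z)^\nu\varphi(z)$.
For fixed $u$,
\[
\frac{\partial q_0}{\partial J}=1+\sum_i\frac{\lambda_iu_i^2}{(\lambda_i-J)^2}=1+\sum_i\frac{z_i^2}{\lambda_i-J},
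\]
and for fixed $J$, the map $z\mapsto u$ has determinant $\prod_i(1-J/\lambda_i)^{1/2}$.
Changing variables from $(q_0,u)$ to $(J,u)$ and then to $(J,z)$ gives \eqref{eq:joint}.

Given $(W,J)$, the line $D$ and the line $\BR z=(W-J\,\Id_m)^{1/2}D$ determine each other.
The density \eqref{eq:joint} is even in $z$, and polar coordinates give \eqref{eq:conditional}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
Integrate \eqref{eq:joint} over $J$ and set $q_i=z_i^2$.
If $k-m$ is even, the weight in the expectation is a polynomial in $q$ of degree $(k-m)/2$ with nonnegative coefficients.
By polar coordinates, its homogeneous part $P_j$ of degree $j$ satisfies $\BE[P_j(q)1\{\sum_iq_i>c\}]=\BE[P_j(q)]\,\BP[\chi^2(m+2j)>c]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ump}]
The statistics $W,J,D,z$ are invariant.
If $\psi$ is pretest-unbiased, so is the invariant test $\int\psi(OY)\,dO$, whose power is the average power of $\psi$.
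We may thus assume that $\psi$ is invariant.
Let $\mathcal G:=\sigma(W,J,D)$.
Write $z=\zeta z_0$, where $z_0$ is a $\mathcal G$-measurable unit vector and $\zeta\in\BR$.

We first show that
\begin{equation}\label{eq:moments}
\BE_0[\psi-\alpha\mid\mathcal G]=0,\qquad\BE_0[(\psi-\alpha)\zeta\mid\mathcal G]=0.
\end{equation}
The argument follows the treatment of unbiased tests in \citet{ams2006} and \citet{moreira2009}.
In \eqref{eq:mean}, $M_S=M_T\gamma$ with $\gamma=\Sigma^{1/2}d/(\sigma(1-\rho^Td))$ for small $d$, and $d\mapsto\gamma$ is a local diffeomorphism at zero.
So the model contains $M=(\Theta\gamma\ \ \Theta)$ for all $\Theta$ of rank $m$ and all small $\gamma$.

Fix $\Theta$ and an event $A$ as in Definition~\ref{def}.
The smooth function $\gamma\mapsto\BE_M[(\psi-\alpha)1_A]$ is nonpositive at zero and nonnegative nearby.
So its value and its gradient vanish at zero:
\[
\BE_{(0\ \Theta)}[(\psi-\alpha)1_A]=0,\qquad\Theta^T\xi=0\ \text{ for }\ \xi:=\BE_{(0\ \Theta)}[(\psi-\alpha)1_AS].
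\]
The orthogonal map that fixes the column space of $\Theta$ and negates its complement preserves $\psi$, $A$, and the distribution of $Y$.
It therefore fixes $\xi$, so $\xi$ lies in the column space of $\Theta$, and $\xi=0$.

As $\Theta$ ranges over an open set, $T$ is complete.
Thus $(\psi-\alpha)1_A$ and $(\psi-\alpha)1_AT^TS$ have null mean zero given $T$, and hence given $W$.
The events $A$ are closed under intersection, include the whole space, and generate $\sigma(J,D)$.
So $\psi-\alpha$ and $(\psi-\alpha)T^TS$ have mean zero given $\mathcal G$.
As $T^TS=\zeta(W-J\,\Id_m)^{1/2}z_0$, this proves \eqref{eq:moments}.
By Theorem~\ref{thm:density}, $\psi_J=1\{|\zeta|>\zeta_\alpha\}$ for a $\mathcal G$-measurable $\zeta_\alpha>0$, and $\psi_J$ also satisfies \eqref{eq:moments}.

Now fix an alternative, so that $M_S\ne0$.
We have
\[
Y^TY=N^TN\quad\text{for}\quad N=\begin{pmatrix}\zeta z_0&(W-J\,\Id_m)^{1/2}\\ \sqrt J&0\\0&\sqrt J\,\Id_m\end{pmatrix}.
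\]
For fixed $(W,J,D)$, the matrix $N$ is affine in $\zeta$.
By Lemma~\ref{lem:convex}, $h=h(Y^TY)$ is convex in $\zeta$.
It is also real-analytic in $\zeta$, as the integral defining $h$ is analytic in $Y$ and the square root of $N^TN\succ0$ is analytic in $\zeta$.
The symmetry $O\mapsto-O$ and $\cosh x\ge1+x^2/2$ give $h\ge1+\tr(M^TMN^TN)/(2k)$, which grows like $\|M_S\|^2\zeta^2/(2k)$.
So $h$ is not affine on any interval and is strictly convex.

Let $h_0$ be the affine function of $\zeta$ that equals $h$ at $\pm\zeta_\alpha$.
Then $h>h_0$ for $|\zeta|>\zeta_\alpha$ and $h<h_0$ for $|\zeta|<\zeta_\alpha$.
By \eqref{eq:moments},
\[
\BE_0[(\psi_J-\psi)h\mid\mathcal G]=\BE_0[(\psi_J-\psi)(h-h_0)\mid\mathcal G]=\BE_0\big[\,|\psi_J-\psi|\,|h-h_0|\ \big|\ \mathcal G\big]\ge0.
\]
Multiplying by $1_A$ and using \eqref{eq:tilt} gives the inequality and the case of equality.
The choice $\psi\equiv\alpha$, together with the exact conditional size of $\psi_J$, shows that $\psi_J$ is pretest-unbiased.
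\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asymptotic}]
The map $Y\mapsto(p_J,J,D)$ is continuous almost everywhere.
The continuous mapping theorem and Theorem~\ref{thm:density} give (a) and the convergence of the power of the JCLR test.

For (b), let $Y_n$ be $Y$ computed with $\sigma,\rho,\Sigma$ in place of their estimates.
It is sufficient for $(\beta_0,\Pi_0)$, its distribution converges to that of the limit experiment in total variation, and $Y-Y_n\to0$ in probability.
Take a subsequence attaining the $\limsup$ along which the functions $\BE[\psi_n\mid Y_n=\cdot\,]$ converge weak-$*$ in $L^\infty$ to a test $\psi$.
The events $A$ in question have boundaries of measure zero, so their indicators at $Y$ and $Y_n$ agree with probability tending to one.
Hence $\BE[(\psi_n-\alpha)1_A]\to\BE_M[(\psi-\alpha)1_A]$ for every parameter value.
These events are closed under intersection, include the whole space, and generate $\sigma(J,D)$, so the proof of Theorem~\ref{thm:ump} applies to $\psi$.
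Dominated convergence over $O$ concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Write $t:=T^TT$, $u:=T^TS/\sqrt t$, $q:=S^TS-u^2$, and
\[
g:=\frac{q-(k-1)}{\sqrt{k-1}},\quad \bar g:=1+|g|,\quad s:=\sin\theta,\quad\tau:=\frac{\Lambda}{k+\Lambda},\quad I:=\tau\Lambda,\quad\delta:=s\sqrt I.
\]
Tests in $\mathcal T$ are functions of $(t,|u|,g)$.
By completeness, they have null mean $\alpha$ given $t$.
Under $\BP_0$, the variables $t$, $u\sim\mathcal N(0,1)$, and $g$ are independent, $\BE_0g=0$, $\BE_0g^2=2$, and $g$ is sub-exponential uniformly in $k$.

Constants $c,C>0$ depend only on $\alpha$, and $\asymp$ denotes equality up to such factors.
As $\Delta\le1$, we may assume that $\eta$ is small.
Then $1/\Lambda\le1/I\le3\eta$.
A noncentral $\chi^2(j,\Lambda')$ variable deviates from $j+\Lambda'$ by more than $2\sqrt{(j+2\Lambda')x}+2x$ with probability at most $2e^{-x}$ \citep[Lemma~8.1]{birge2001}.
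So, for $j\le k$, $\Lambda'\le\Lambda$, and $0<x\le1$,
\begin{equation}\label{eq:tail}
\BP\big[\,|\chi^2(j,\Lambda')-j-\Lambda'|>x\Lambda\,\big]\le2e^{-cx^2I}.
\end{equation}
Call $t$ \emph{regular} if $\Lambda/2\le t-k\le2\Lambda$, and $g$ \emph{regular} if $\eta|g|\le c_0$, that is, $|q-k+1|\le c_0\Lambda$.
We choose $c_0\le1/4$ in Step~3.
The constants in \eqref{eq:sandwich}, \eqref{eq:slopes}, and \eqref{eq:kappa} do not depend on it once $\eta$ is small.

\medskip\noindent\emph{Step 1: Both tests are close to the test $1\{|u|>u_\alpha\}$.}
The eigenvalues of $Y^TY$ are $J$ and $t+\LR$.
Its characteristic polynomial at $t+x$ is $x(t+x)-qx-u^2(t+x)$.
So, for $x>0$,
\begin{equation}\label{eq:linear}
\LR>x\iff u^2>x-\frac{qx}{t+x},
\end{equation}
with equality at $x=\LR$.
Let $t$ and $g$ be regular and $r:=\LR/(t+\LR)$.
Then $t-q\ge\Lambda/4$ and
\begin{equation}\label{eq:r}
q-J=\LR-u^2=rq,\qquad r=\frac{u^2}{t+\LR-q}\le\frac{4u^2}{\Lambda}.
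\end{equation}
Let $H(x):=\BP[\chi^2(1)>x]$ for $x\in\BR$.
By \eqref{eq:linear} and \eqref{eq:r}, $p_C$ is the mean of $H(u^2+r(q-q'))$ over $q'\sim\chi^2(k-1)$.
As $xH'(x)$ is bounded, $|H(x(1+x'))-H(x)|\le C|x'|$ for all $x\ge0$ and $x'\in\BR$.
Thus $|p_C-H(u^2)|\le C\eta\bar g$.

The density belonging to $G_0$ is that of $\chi^2(1)\cdot t/(t-k)$ times a multiple of the decreasing function $(t+x)^\nu e^{-kx/(2t)}$.
So $\bar x\le t/(t-k)\le4/\tau$.
As $J\le q$, the weight in \eqref{eq:mixture} satisfies $\omega\le16/I$, and then $\bar\omega\le17/I$ by \eqref{eq:tail}.
Thus $|p_J-p_C|\le|\omega-\bar\omega|\le C\eta$.
If $c_0$ and $\eta$ are small, we obtain for both tests and regular $t,g$ that
\begin{equation}\label{eq:sandwich}
\psi=0\ \Rightarrow\ |u|\le u_\alpha+C\eta\bar g\le u_\alpha+1,\qquad\psi=1\ \Rightarrow\ |u|\ge u_\alpha-C\eta\bar g.
\end{equation}

\medskip\noindent\emph{Step 2: The likelihood ratio.}
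Let $F_k(x):={}_0F_1(k/2;x/4)$, the mean of $\exp(\sqrt x\,e_1)$ for $e$ uniform on the unit sphere of $\BR^k$.
Let $f(\xi):=F_k(\Lambda\xi)$ and $s>0$.
By \eqref{eq:tilt}, the density $\ell(|u|,g)$ of $(|u|,g)$ given $t$, relative to the null, is proportional to $f_++f_-$, where
\[
f_\pm:=f(\xi_\pm),\qquad\xi_\pm:=(\sqrt t\cos\theta\pm su)^2+s^2q.
\]
Writing $f'_\pm:=f'(\xi_\pm)$, we have for $u\ge0$
\begin{equation}\label{eq:derivatives}
\partial_g\log\ell=s^2\sqrt{k-1}\,\frac{f'_++f'_-}{f_++f_-},\qquad
\partial_u\log\ell=\frac{2s^2u(f'_++f'_-)+2s\sqrt t\cos\theta\,(f'_+-f'_-)}{f_++f_-}.
\end{equation}
As $f$ is increasing and convex, $\ell$ is strictly increasing in $|u|$ and $g$.

The bounds of \citet{amos1974} on ratios of modified Bessel functions state, for $k\ge2$ and $x\ge0$, that
\begin{equation}\label{eq:amos}
\frac1{k+\sqrt{k^2+4x}}\le\frac{F_k'(x)}{F_k(x)}\le\frac1{k-1+\sqrt{(k-1)^2+4x}}.
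\end{equation}
Also $F_k'=F_{k+2}/(2k)$.
So $f'/f\asymp f''/f'\asymp\tau$ for $\xi\asymp k+\Lambda$, and $f'/f\le C\tau$ for all larger $\xi$.
If $\eta\to0$ and $\xi/(k+\Lambda)\to1$, then $f'/f=(1+o(1))\tau/2$.

Let $s^2\le c_0/4$, let $t$ and $g$ be regular, and let $0\le u\le u_\alpha+1+\delta$.
Then $su\le\sqrt t/4$, so $\xi_\pm\asymp k+\Lambda$.
Further, $\tau s^2=\delta^2/\Lambda$, $\tau s\sqrt t\asymp\delta$, and $\log(f'_+/f'_-)\asymp\tau(\xi_+-\xi_-)\asymp\delta u$.
Thus $f'_+-f'_-\asymp\tau f_+\min(1,\delta u)$.
As $\delta u/\Lambda\le C\min(1,\delta u)$, equation \eqref{eq:derivatives} gives
\begin{equation}\label{eq:slopes}
\partial_g\log\ell\asymp\eta\delta^2,\qquad\partial_u\log\ell\asymp\delta\min(1,\delta u).
\end{equation}

\medskip\noindent\emph{Step 3: Alternatives with $s^2\le c_0/4$.}
Let $t$ be regular and $\kappa:=\ell(u_\alpha,0)$.
For $x\in(0,1]$, monotonicity, \eqref{eq:slopes}, and $\BP_0[g\ge0]\ge c$ give
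\[
1=\BE_0[\ell\mid t]\ge\ell(u_\alpha+x\delta,0)\,\BP_0[\,|u|\ge u_\alpha+x\delta,\ g\ge0\,]\ge c\kappa\exp\big(cx\delta^2\min(1,\delta)-2x^2\delta^2\big).
\]
Taking $x$ to be a small constant yields
\begin{equation}\label{eq:kappa}
\kappa\le Ce^{-c\delta^2}.
\end{equation}
Let $E$ be the event that $\psi\ne1\{\ell>\kappa\}$.
For every $\psi'\in\mathcal T$,
\begin{equation}\label{eq:np}
\BE_\theta[\psi'-\psi\mid t]=\BE_0[(\psi'-\psi)(\ell-\kappa)\mid t]\le\BE_0[\,|\ell-\kappa|1_E\mid t\,].
\end{equation}

Fix a regular $g$.
On $E$, either $\psi=0$ and $\ell>\kappa$, or $\psi=1$ and $\ell\le\kappa$.
In both cases, \eqref{eq:sandwich}, \eqref{eq:slopes}, and monotonicity give
\[
|\log(\ell/\kappa)|\le C\eta\bar g\,\delta(1+\delta).
\]
For $|u|\le u_\alpha+1$, equation \eqref{eq:slopes} also shows that moving from $u_\alpha$ to $|u|$ changes $\log\ell$ by at least $c\delta\min(1,\delta)\big||u|-u_\alpha\big|$, while moving from $0$ to $g$ changes it by at most $C\eta\bar g\delta^2$.
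With \eqref{eq:sandwich} and monotonicity, this confines $E$ to $\big||u|-u_\alpha\big|\le C\eta\bar g(1+\delta)$ whenever this bound is below one.
In any case, $\BP_0[E\mid t,g]\le C\eta\bar g(1+\delta)$.
The regular values of $g$ thus contribute at most
\[
C\kappa\,\eta^2\,\BE_0[\bar g^2]\,\delta(1+\delta)^2\exp\big(C(\eta+c_0)\delta(1+\delta)\big)
\]
to \eqref{eq:np}.
By \eqref{eq:kappa}, this is at most $C\eta^2\delta e^{-c\delta^2}$ if $c_0$ and $\eta$ are small.
We now fix $c_0$.

The irregular values of $g$ contribute at most their probability under $\theta$ plus $\kappa$ times their null probability.
Under $\theta$ and given $T$, the variable $q$ is noncentral $\chi^2(k-1)$ with noncentrality at most $\Lambda s^2\le c_0\Lambda/4$.
Also $t\sim\chi^2(k,\Lambda\cos^2\theta)$.
By \eqref{eq:tail}, irregular $g$ and irregular $t$ contribute at most $Ce^{-cI}$.
Hence
\begin{equation}\label{eq:uniform}
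\Delta_\theta(\psi)\le C\eta^2\delta e^{-c\delta^2}+Ce^{-cI}.
\end{equation}

\medskip\noindent\emph{Step 4: Alternatives with $s^2>c_0/4$.}
Let $c_1\le c_0/16$ be a small constant.
The largest eigenvalue $t+\LR$ is at least $\|S\sin\theta+T\cos\theta\|^2\sim\chi^2(k,\Lambda)$.
By \eqref{eq:tail}, with probability at least $1-4e^{-cc_1^2I}$,
\[
t+\LR\ge k+(1-c_1)\Lambda,\qquad k-c_1\Lambda\le t\le k+(1-c_0/4+c_1)\Lambda.
\]
On this event, $t+\LR-t_0\ge c_0\Lambda/8$ for $t_0:=\max(t,k-1)$.

Fix such a $t$ and let $U-t$ have tail function $G_1$.
Integrating the derivative of $(x-t)^{3/2}x^{\nu+1}e^{-x/2}$ over $(t,\infty)$ gives $\BE[(U-t)(U-k+1)]=3\,\BE[U]$.
The product is at least $(U-t_0)_+^2-c_1^2\Lambda^2/4$, and $3U\le3t_0+9/2+(U-t_0)_+^2/2$.
So $\BE[(U-t_0)_+^2]\le6t_0+9+c_1^2\Lambda^2/2$.
By Markov's inequality, $G_1(\LR)\le C(1/I+c_1^2)/c_0^2$, which is below $\alpha$ if $c_1$ and $\eta$ are small.
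As $G_0\le G_1$, both tests then reject by \eqref{eq:mixture}.
Thus \eqref{eq:uniform} holds for all $\theta$.
As $I\ge1/(3\eta)$, this proves (a).

\medskip\noindent\emph{Step 5: The leading term.}
Let $\eta\to0$.
By \eqref{eq:uniform}, $\Delta_\theta(\psi)=o(\eta^2)$ if $\delta\to0$ or $\delta\to\infty$.
Every $\delta>0$ is eventually attained, as $I\to\infty$.
For (b), it thus suffices to show that
\begin{equation}\label{eq:pointwise}
\Delta_\theta(\psi)=\eta^2w(\delta)(v(\delta)-u_\alpha)^2+o(\eta^2)
\end{equation}
when $\delta$ converges in $(0,\infty)$.
We work on the range $|t-k-\Lambda|\le\eta^{1/4}\Lambda$, $|g|\le\eta^{-3/4}$.
By \eqref{eq:tail} and $s^2=O(\eta)$, its complement has probability $o(\eta^2)$ under $\theta$, and so has $\{|g|>\eta^{-3/4}\}$ under $\BP_0$.

Uniformly on this range and for bounded $u$, we have $\xi_\pm/(k+\Lambda)\to1$, $\tau s\sqrt t=\delta+o(1)$, and $\log(f_+/f_-)=2\delta u+o(1)$.
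So \eqref{eq:derivatives} gives
\[
\partial_g\log\ell=\eta\big(\delta^2/2+o(1)\big),\qquad\partial_u\log\ell=\delta\tanh(\delta u)+o(1),
\]
and $\ell/\ell(0,0)=\cosh(\delta u)+o(1)$.
For all $u$ and $g$, the upper bound on $f'/f$ gives $\ell/\ell(0,0)\le\exp(C\delta|u|+C\delta^2u^2/\Lambda+C\delta^2\eta|g|)$, which has bounded second moment under $\BP_0$.
As $\BE_0[\ell\mid t]=1$, we get $\ell(0,0)=e^{-\delta^2/2}+o(1)$.

The most powerful test in $\mathcal T$ rejects if $\ell$ exceeds its null $1-\alpha$ quantile $\kappa_t$ given $t$, that is, if $|u|>u^*(g)$ for a boundary $u^*$.
The limit of $\ell$ shows that $u^*(g)\to u_\alpha$ uniformly on our range.
Implicit differentiation gives $u^*(g)=u^*(0)-\eta g(v(\delta)/2+o(1))$.
The conditions $\BE_0[H(u^*(g)^2)]=\alpha$ and $\BE_0g=0$ then force $u^*(0)=u_\alpha+o(\eta)$.
Thus
\begin{equation}\label{eq:boundary}
u^*(g)=u_\alpha-\tfrac12\eta g\,v(\delta)+o(\eta\bar g),
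\end{equation}
and, for $|u|=u_\alpha+o(1)$,
\begin{equation}\label{eq:loss}
2\varphi(u)\,|\ell-\kappa_t|=\big(4w(\delta)+o(1)\big)\,\big||u|-u^*(g)\big|,
\end{equation}
because $2\varphi(u_\alpha)e^{-\delta^2/2}\delta\sinh(\delta u_\alpha)=4w(\delta)$.

Let $x_t$ be the CLR critical value.
By \eqref{eq:linear}, $\psi_C$ rejects if $|u|>u_C(g)$, where
\[
u_C(g)^2=\frac{x_t(t+x_t-q)}{t+x_t}=u_C(0)^2\Big(1-\frac{\eta g\Lambda}{t+x_t-k+1}\Big).
\]
By \eqref{eq:sandwich}, $u_C(0)\to u_\alpha$.
As $u_C(0)^2\ge x_t(t-k)/t$, we have $x_t\le C/\tau=o(\Lambda)$.
So $u_C(g)=u_C(0)-\eta g(u_\alpha/2+o(1))$, and the level condition gives, as before,
\begin{equation}\label{eq:clrboundary}
u_C(g)=u_\alpha-\tfrac12\eta g\,u_\alpha+o(\eta\bar g).
\end{equation}

For $\psi_J$, equation \eqref{eq:r} gives $t-J=(1+o(1))\Lambda$ on our range if $u^2\le\eta^{-1/2}$.
There, $\omega=(1+o(1))\bar x/\Lambda$ with $\bar x/\Lambda\le12\eta$, and the remaining $(u,g)$ have null probability $o(\eta)$.
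So $|p_J-p_C|\le|\omega-\bar\omega|=o(\eta)$.
By this and \eqref{eq:sandwich}, $\psi_J$ lies between two CLR tests of levels $\alpha\pm o(\eta)$ on our range.
Both of their boundaries satisfy \eqref{eq:clrboundary}.

Given $t$, the gap of $\psi$ equals the null integral of $|\ell-\kappa_t|$ over the set where $\psi$ differs from the most powerful test.
For fixed $g$, equations \eqref{eq:boundary}--\eqref{eq:clrboundary} show that this integral is
\[
2w(\delta)\cdot\tfrac14\eta^2g^2(v(\delta)-u_\alpha)^2+o(\eta^2\bar g^2).
\]
Values of $t$ and $g$ outside our range contribute $o(\eta^2)$, as in Step~3.
Now $\BE_0g^2=2$ gives \eqref{eq:pointwise}.

\medskip\noindent\emph{Step 6: The lower bound.}
Let $\theta_j$ correspond to $\delta_j$ for $j=1,2$, with likelihood ratios $\ell_j$, quantiles $\kappa_{t,j}$, and most powerful tests $\psi_j$.
Write $w_j:=w(\delta_j)$ and $\pi_j:=w_j^{-1/2}/(w_1^{-1/2}+w_2^{-1/2})$.
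Given $t$, the gap of any $\psi'\in\mathcal T$ at $\theta_j$ is $\Delta_j(t):=\BE_0[\,|\ell_j-\kappa_{t,j}|\,|\psi_j-\psi'|\mid t\,]\ge0$.
Where $\psi_1\ne\psi_2$, we have $|\psi_1-\psi'|+|\psi_2-\psi'|=1$.
So
\[
\pi_1\Delta_1(t)+\pi_2\Delta_2(t)\ge\BE_0\Big[\min_j\pi_j|\ell_j-\kappa_{t,j}|\,1\{\psi_1\ne\psi_2\}\ \Big|\ t\Big].
\]
By \eqref{eq:boundary}, $\psi_1\neq\psi_2$ for $|u|$ in an interval of length $L=\frac12\eta|g|\,|v(\delta_2)-v(\delta_1)|+o(\eta\bar g)$.
By \eqref{eq:loss}, the integral of the minimum over this interval is $(2+o(1))L^2/\sum_j(\pi_jw_j)^{-1}$.
As $\sum_j(\pi_jw_j)^{-1}=(w_1^{-1/2}+w_2^{-1/2})^2$, the right side is at least $\eta^2$ times the bound in (c), up to $o(\eta^2)$, uniformly for $t$ in our range.

It remains to integrate over $t$.
Under $\theta_j$, we have $t\sim\chi^2(k,\Lambda-\delta_j^2/\tau)$.
The log-density of $\chi^2(k,\Lambda')$ has derivative $-1/2+tF_k'(\Lambda't)/F_k(\Lambda't)$ in $\Lambda'$.
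By \eqref{eq:amos}, this is $O((k+\Lambda)^{-1/2})$ if $\Lambda'$ and $t-k$ are $\Lambda+O(\sqrt{k+\Lambda})$.
As $1/\tau=\sqrt{(k+\Lambda)/I}$, the log-likelihood ratio of the two distributions of $t$ is $O_{\BP}(I^{-1/2})$.
So the minimum of their densities has mass tending to one on our range.
Integrating against this minimum and using $\Delta(\psi')\ge\pi_1\Delta_{\theta_1}(\psi')+\pi_2\Delta_{\theta_2}(\psi')$ proves (c).
\end{proof}

\end{document}
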